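# A Simple 2-Approximation Algorithm for Clustered TSP and Subgroup Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Clustered TSP (CTSP) asks for a lightest tour of a metric graph in which each of several disjoint vertex groups is visited consecutively. The subgroup planning problem (SGPP) has the same objective, but its weights may violate the triangle inequality on detours that leave a group and return to it. Zhao, Xiao, Peng, and Xiong (AAAI 2025) gave a 2.167-approximation algorithm for SGPP that runs in $\mathcal{O}(n^3)$ time and balances two separate algorithms. We give a short proof of their theorem, with the ratio lowered to 2 and the same running time. We run the Christofides–Serdyukov construction once, after charging every edge that leaves a group half the weight of that group's minimum spanning tree. This charge makes the weights metric and pays for merging repeated visits to a group. The result also implies their FPT 2.072-approximation parameterized by the group size.

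## Introduction

In many routing tasks, the locations come in groups, and a group must be finished before the next one is started. The Clustered TSP (CTSP) models this requirement for metric weights (Chisman 1975). Motivated by robotics, where moving within a group may include costly work, Sumita et al. (2017) introduced the subgroup planning problem (SGPP). Its weights are only a *partial metric*: an edge inside a group may be heavier than a detour through another group.

The main theorem of Zhao et al. (2025, Theorem 8) states that SGPP has a 2.167-approximation algorithm with running time $\mathcal{O}(n^3)$, where $n$ is the number of vertices. In this paper, we prove a stronger statement by a simpler argument.

### Related Works

Metric TSP has a 3/2-approximation algorithm that combines a spanning tree with a matching (Christofides 1976; Serdyukov 1978). Frederickson (1979) adapted it to tours with prescribed edges, and Hoogeveen (1991) adapted it to Path TSP.

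For CTSP, the ratio went from 3.5 (Arkin, Hassin, and Klein 1997) to 2.75 (Guttmann-Beck et al. 2000) and then to 13/6 (Bao and Liu 2012). Bao et al. (2017) report a ratio of 1.9, obtained by changing the lengths used in one step of the method of Bao and Liu. We know this note only from its abstract, which concerns CTSP. We claim no improvement over it for metric weights.

For SGPP, Sumita et al. (2017) obtained the ratio 3, and an FPT ratio of 2.5 parameterized by the maximum group size $t$. They also obtained the ratio 1.5 for the subpath planning problem (SPP), in which every group has two vertices. Zhao et al. (2025) improved the first two ratios to 2.167 and 2.072. A recent overview still lists these as the latest bounds (Zhao et al. 2026).

The proof of the ratio 2.167 follows Bao and Liu and uses two algorithms. The first fixes a farthest pair in each group, calls Hoogeveen's algorithm in every group, and joins the paths by the SPP algorithm. The second solves a TSP instance on the contracted groups and again calls Hoogeveen's algorithm in every group. A linear program in three parameters of the optimal tour then bounds the better solution. The ratio 2.072 needs a third algorithm, based on dynamic programming.

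Adding a charge to the edges between groups is an old idea. A large constant charge reduces CTSP to TSP (Chisman 1975). Safilian et al. (2016) use charges to repair violated triangle inequalities in SPP. Closest to our work, the second algorithm above charges half the *diameter* of each group in the contracted graph.

### Our Contributions

- We give a 2-approximation algorithm for SGPP, and hence for CTSP, with running time $\mathcal{O}(n^3)$. It applies to all nonnegative symmetric partial metrics, with no restriction on the number or sizes of the groups. This implies both Theorem 8 and Theorem 10 of Zhao et al. (2025).
- The proof analyzes a single algorithm that computes one matching. It needs no approximation algorithm for Path TSP or SPP, and no trade-off between solutions.

What is new is the choice of half the *spanning tree weight* as the charge, together with the merging step that this choice permits (Lemma 5). Table 1 compares the results.

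| Results for SGPP | Poly. time | FPT w.r.t. $t$ |
|---|---|---|
| Sumita et al. (2017) | 3 | 2.5 in time $\mathcal{O}^*(2^t)$ |
| Zhao et al. (2025) | 2.167 | 2.072 in time $\mathcal{O}^*(2^t)$ |
| This paper | **2** | **2** in time $\mathcal{O}(n^3)$ |

Table 1: Approximation ratios for SGPP

## Notations

Let $G=(V,E,w)$ be a complete graph on $n$ vertices, where $V$ is partitioned into non-empty groups $S_1,\dots,S_m$. Write $[m]=\{1,\dots,m\}$. The weights are nonnegative and symmetric, and $w(v,v)=0$. We call $w$ a *partial metric* if $w(x,y)\le w(x,z)+w(z,y)$ holds in each of the following cases:

- **(P1)** $x$, $y$, and $z$ lie in one group;
- **(P2)** $x$ and $y$ lie in different groups, and $z$ is arbitrary.

The weight of a walk or a multigraph counts edges with multiplicity. We write a *closed walk* as a cyclic sequence of vertices, in which consecutive entries may be equal. Deleting entries from the sequence joins the remaining neighbors directly. A *visit* to $S_i$ is a maximal run of cyclically consecutive entries in $S_i$. A *TSP tour* is a closed walk in which every vertex occurs exactly once.

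Let $T_i$ be a minimum weight spanning tree of $G[S_i]$, and put
$$c_i=w(T_i),\qquad c=\sum_{i\in[m]}c_i .$$

### Problem Definitions

**Definition 1 (SGPP).** *Given $G$ and $S_1,\dots,S_m$ with $w$ a partial metric, find a TSP tour of minimum weight that visits each group exactly once.*

CTSP is the special case in which $w$ is a metric. If $m=1$, then SGPP is metric TSP, for which the Christofides–Serdyukov algorithm gives the ratio 3/2 in $\mathcal{O}(n^3)$ time. We therefore assume $m\ge 2$.

Let $B^*$ be an optimal solution. Its visit to $S_i$ is a path $P_i^*$ that spans $G[S_i]$, so
$$c_i\le w(P_i^*)\quad\text{and}\quad c\le w(B^*). \tag{1}$$

## A Poly-Time Approximation Algorithm

We first define new weights under which every visit to $S_i$ costs an extra $c_i$. We then build an Eulerian tour for these weights. If the tour visits a group several times, we keep one visit and use the charges saved on the others to extend it to the whole group.

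We use one algorithmic result beyond spanning trees and Eulerian tours: in a complete graph with an even number $N$ of vertices, a minimum weight perfect matching can be found in $\mathcal{O}(N^3)$ time (Lawler 1976). We also use the following standard tree-doubling bound (see, e.g., Hoogeveen 1991).

**Lemma 2.** *Let $a,b\in S_i$, possibly with $a=b$. Then $w(a,b)\le c_i$, and there is a walk from $a$ to $b$ in $G[S_i]$ that contains all of $S_i$ and has weight at most $2c_i-w(a,b)$.*

*Proof.* Let $Q$ be the path from $a$ to $b$ in $T_i$. By (P1), $w(a,b)\le w(Q)\le c_i$. After doubling the edges of $T_i$ outside $Q$, there is an Eulerian walk from $a$ to $b$. Its weight is $2c_i-w(Q)$. □

### The Augmented Weights

For $u\in S_i$ and $v\in S_j$, define
$$\widehat w(u,v)=\begin{cases} w(u,v) & \text{if } i=j,\\[2pt] w(u,v)+\dfrac{c_i+c_j}{2} & \text{if } i\ne j.\end{cases}$$
A feasible solution $B$ enters and leaves each group once. Hence
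$$\widehat w(B)=w(B)+c. \tag{2}$$

**Lemma 3.** *The function $\widehat w$ is a metric. Moreover, if $z\in S_i$ and $x,y\notin S_i$, then*
$$\widehat w(x,y)\le \widehat w(x,z)+\widehat w(z,y)-c_i. \tag{3}$$

*Proof.* Let $z\in S_i$ and $x,y\in V$. Suppose first that $x$ or $y$ lies in $S_i$, say $x\in S_i$. Then $w(x,y)\le w(x,z)+w(z,y)$ by (P1) or (P2). The edge $xz$ has no charge, and $xy$ and $zy$ have the same charge. Thus the same inequality holds for $\widehat w$.

Otherwise, $x\in S_j$ and $y\in S_l$ with $j,l\ne i$, and it suffices to prove (3). Its right-hand side equals
$$w(x,z)+w(z,y)+\frac{c_j+c_l}{2}.$$
If $j\ne l$, this is at least $\widehat w(x,y)$ by (P2). If $j=l$, it is at least $c_j$, and $c_j\ge w(x,y)=\widehat w(x,y)$ by Lemma 2. □

### The Algorithm

---

**Algorithm 1:** A 2-approximation algorithm for SGPP

**Input:** An instance $G=(V=S_1\cup\dots\cup S_m,E,w)$ of SGPP.
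**Output:** A feasible solution $B$.

1. Compute $T_1,\dots,T_m$ and $\widehat w$.
2. Among the spanning trees of $G$ that contain $T_1,\dots,T_m$, find a tree $F$ of minimum $\widehat w$-weight. ▷ Contract each group and take a minimum spanning tree.
3. Find a perfect matching $M$ of minimum $\widehat w$-weight on the odd-degree vertices of $F$. Let $W$ be an Eulerian tour of the multigraph $F\uplus M$.
4. For $i=1,\dots,m$, if the current $W$ visits $S_i$ more than once, do the following.
   - (a) Let $R_1,\dots,R_k$ be these visits, where $R_h$ runs from $a_h$ to $b_h$. Number them so that $w(a_1,b_1)$ is the largest of the values $w(a_h,b_h)$.
   - (b) Replace $R_1$ by the walk from $a_1$ to $b_1$ given by Lemma 2, and delete $R_2,\dots,R_k$ from $W$.
5. Delete all but one occurrence of each vertex from $W$, and return the resulting tour $B$.

---

The first three steps are analyzed in the usual way.

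**Lemma 4.** *After Step 3, we have $\widehat w(W)\le \frac32\,\widehat w(B^*)$.*

*Proof.* In $B^*$, replace each $P_i^*$ by $T_i$ and remove one edge between groups. The result is a spanning tree that contains every $T_i$. By (1), its $\widehat w$-weight is at most $\widehat w(B^*)$, so $\widehat w(F)\le\widehat w(B^*)$.

Since $\widehat w$ is a metric, shortcutting $B^*$ to the odd-degree vertices of $F$ gives an even cycle of $\widehat w$-weight at most $\widehat w(B^*)$. This cycle splits into two perfect matchings on those vertices. Hence $\widehat w(M)\le\frac12\widehat w(B^*)$. □

The next lemma shows that merging the visits is free under $\widehat w$.

**Lemma 5.** *Step 4 does not increase $\widehat w(W)$. After this step, $W$ contains every vertex and visits each group exactly once.*

*Proof.* Iteration $i$ leaves exactly one visit to $S_i$, and this visit contains all of $S_i$. The iteration only rewrites or deletes visits to $S_i$. It therefore keeps every vertex occurrence and every edge inside the other groups, and it never splits a visit to another group. This proves the second statement. It also shows that $W$ still contains all edges of $T_i$ when iteration $i$ begins.

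Now consider an iteration with $k\ge2$ visits, and put $d_h=w(a_h,b_h)$. The change in $\widehat w(W)$ has three parts.

- We remove the edges inside $R_1,\dots,R_k$. They include all edges of $T_i$, so this saves at least $c_i$.
- We insert a walk from $a_1$ to $b_1$, which costs at most $2c_i-d_1$ by Lemma 2.
- For each $h\ge2$, let $x,y\notin S_i$ be the entries just before and just after $R_h$. We replace the edges $xa_h$ and $b_hy$ by $xy$. By Lemma 3,
$$\widehat w(x,y)\le \widehat w(x,a_h)+\widehat w(a_h,y)-c_i\le \widehat w(x,a_h)+\widehat w(b_h,y)+d_h-c_i,$$
so this costs at most $d_h-c_i$.

The total change is thus at most
$$-c_i+(2c_i-d_1)+\sum_{h=2}^{k}(d_h-c_i)=(d_2-d_1)+\sum_{h=3}^{k}(d_h-c_i).$$
This is at most $0$, because $d_2\le d_1$ by Step 4(a) and $d_h\le c_i$ by Lemma 2. □

**Theorem 6.** *For SGPP, Algorithm 1 computes in $\mathcal{O}(n^3)$ time a feasible solution $B$ with*
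$$w(B)\le \tfrac32\,w(B^*)+\tfrac12\,c\le 2\,w(B^*).$$

*Proof.* By Lemma 5, each group occupies a single run of $W$ before Step 5, and every vertex occurs in $W$. Hence $B$ is feasible. Step 5 does not increase the $\widehat w$-weight, since $\widehat w$ is a metric. Lemmas 4 and 5 now give $\widehat w(B)\le\frac32\widehat w(B^*)$. Applying (2) to both $B$ and $B^*$, and then (1), we get
$$w(B)\le \tfrac32\bigl(w(B^*)+c\bigr)-c=\tfrac32\,w(B^*)+\tfrac12\,c\le 2\,w(B^*).$$

Steps 1 and 2 take $\mathcal{O}(n^2)$ time, and Step 3 takes $\mathcal{O}(n^3)$ time. Initially $W$ has $\mathcal{O}(n)$ entries, and iteration $i$ adds at most $2|S_i|$ more. So $W$ always has $\mathcal{O}(n)$ entries, and Steps 4 and 5 take $\mathcal{O}(n^2)$ time. □

## FPT Approximation Algorithms for SGPP

Zhao et al. (2025, Theorem 10) obtain the ratio 2.072 in time $\mathcal{O}^*(2^t)$, where $t$ is the maximum group size. Theorem 6 implies this result, since its ratio is smaller and its running time is $\mathcal{O}(n^3)$ for every $t$.

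Their remaining FPT result (Theorem 12) matches the Path TSP ratio in time $\mathcal{O}^*(2^m)$. It rests on a separate dynamic program and does not follow from Theorem 6.

## Conclusion

We have shown that SGPP has a 2-approximation algorithm running in $\mathcal{O}(n^3)$ time, which gives a short proof of the 2.167-approximation theorem of Zhao et al. (2025). One charge on the edges between groups both restores the triangle inequality and pays for making the groups consecutive. Our bound exceeds $\frac32 w(B^*)$ by half the total weight of the groups' spanning trees. We leave open whether this term can be reduced for partial metrics in polynomial time.
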